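# Worst-Case Distributions in Repeatedly Integrated Quantile Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far can a quantile or an expected shortfall move within a ball of the repeatedly integrated quantile metric $\Delta_{n,p}$, and which distribution moves it that far? The existing worst-case formula for these metrics admits perturbations that are not quantile functions, and that relaxed problem is unbounded for both quantities. We solve the problem over genuine distributions for $n\ge2$ and $1<p<\infty$. An exact dual formula is obtained for every reference law and radius, together with a finiteness criterion. When the reference law has a positive continuous density near the quantile, the extremal distribution for a small radius is unique, and the worst-case value has sharp fractional-power asymptotics. This distribution replaces a short stretch of the reference law by atoms. There are at most two when $n=2$. For every $n\ge3$ there are infinitely many, and their masses decay with a limiting ratio that depends only on $n$ and $p$.

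## 1 Introduction

A metric used for testing also defines a model of uncertainty, namely the ball around a reference distribution. The range of a quantile over this ball gives a worst-case value-at-risk. It also shows which differences a test based on the metric may overlook.

For Wasserstein balls on the line, such problems are well understood. The worst-case value-at-risk is obtained by collapsing a stretch of quantiles into one atom (Liu et al., 2022). More general risk measures are handled by isotonic projection and its extensions (Bernard et al., 2024; Gao et al., 2026; Liu, Vanduffel and Bernard, 2026; Liu, Wang and Wang, 2026). These methods use the fact that the distance compares quantile functions pointwise.

Zou et al. (2026) introduced the metrics $\Delta_{n,p}$, which integrate the quantile difference $n-1$ times before taking its $L^p$ norm. Their Theorem 2.4 maximizes a smoothly weighted average of quantiles over a ball of unrestricted perturbations. As they note, it is only an upper bound once the perturbed function must be monotone. For a single quantile or an expected shortfall the unrestricted supremum is infinite, so monotonicity is the only source of a finite answer.

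Restoring monotonicity leads to an obstacle problem of order $2n$. For $n=3$ and $p=2$, its equations are those of the control problem of Robbins (1980), whose solution touches the obstacle infinitely often. Related phenomena are treated by Zelikin and Borisov (1994) and Wang et al. (2024). The equations also have solutions with finitely many contacts, so a local analysis cannot decide what a worst-case distribution does. We decide this by a global count of sign changes. The count adapts the Budan–Fourier argument of de Boor and Schoenberg (1976) and the discrete Lyapunov function of Mallet-Paret and Smith (1990).

We make three contributions. First, we give the exact worst-case value of a weighted average of quantiles and determine when it is finite. Second, we find sharp asymptotics for quantiles and expected shortfall, with closed-form constants when $n=p=2$, and deduce a limitation of the associated two-sample test. Third, we describe the extremal distribution for all $n$ and $p$, with no genericity assumption on the reference law.

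Section 2 treats general weights, Section 3 treats quantiles and expected shortfall, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

*Notation.* Throughout, $n\ge2$, $1<p<\infty$ and $q=p/(p-1)$. All distributions have finite means, and $G^{-1}$ is the left-continuous quantile function of $G$. Put
$$(A^n\varphi)(u)=\int_0^u\frac{(u-v)^{n-2}}{(n-2)!}\varphi(v)\,dv,\qquad G^{[-1]}=G^{-1},\qquad G^{[-n]}=A^nG^{-1},$$
so that $\Delta_{n,p}(F,G)=\|F^{[-n]}-G^{[-n]}\|_p$. The reference law is $F$, with $Q=F^{-1}$, and $\mathcal B_\delta=\{G:\Delta_{n,p}(F,G)\le\delta\}$. The *jet* of $y$ at a point is the value there of $(y,y',\dots,y^{(n-1)})$.

## 2 Worst-case weighted quantile averages

This section requires no regularity of $F$. Let $\pi$ be a finite signed measure on $(0,1)$ with a bounded density near both endpoints. Set
$$\mathcal R(G)=\int G^{-1}d\pi,\qquad \Gamma(u)=\pi((u,1)).$$
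Let $\mathcal D$ consist of the functions $\Psi\in W^{n,q}(0,1)$ with zero jet at $1$ such that $\Psi\ge\Gamma$ and $\Psi(0)=\Gamma(0)$.

**Theorem 2.1 (Dual formula).** *For every $F$ and $\delta>0$,*
$$\sup_{G\in\mathcal B_\delta}\mathcal R(G)=\min_{\Psi\in\mathcal D}\Big\{-\int_0^1Q\,\Psi'\,du+\delta\|\Psi^{(n)}\|_q\Big\},$$
*where the minimum over the empty set is $+\infty$.*

When $\Gamma$ itself lies in $\mathcal D$, the choice $\Psi=\Gamma$ gives the bound of Zou et al. (2026). The true value is thus the best of their bounds over smooth majorants of $\Gamma$.

**Corollary 2.2 (Finiteness).** *If $\pi$ is a probability measure, the supremum is finite if and only if $\Gamma(u)/(1-u)^n$ belongs to $L^q(0,1)$.*

In particular, the mean and the upper-tail expected shortfall are unbounded on every ball. Quantiles and the lower-tail expected shortfall are bounded, and we study them next.

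## 3 Worst-case quantiles and expected shortfall

Fix $\tau\in(0,1)$, $m\in\{1,\dots,n\}$ and a sign $\epsilon\in\{-1,1\}$. Define
$$\omega(\delta)=\sup_{G\in\mathcal B_\delta}\epsilon\{G^{[-m]}(\tau)-F^{[-m]}(\tau)\}.$$
For $m=1$ and $\epsilon=1$ we use the right limit $G^{-1}(\tau+)$. The case $m=1$ concerns the quantile. The case $m=2$ concerns the expected shortfall $-G^{[-2]}(\tau)/\tau$ of a gain.

**Condition 1 (Local regularity).** The function $Q$ is continuously differentiable near $\tau$, and $Q'(\tau)=1/f>0$.

Thus $f$ is the density at the $\tau$-quantile. The natural length scale is
$$h=(f\delta)^{p/(np+1)}.$$

### 3.1 The worst-case value

Let $\mathcal Y$ be the set of nonnegative $y\in L^1(\mathbb R)$ that have an $n$-th derivative in $L^q$ on each of the two half-lines and satisfy
$$y^{(i)}(0+)-y^{(i)}(0-)=(-1)^{m-1}\epsilon\,\mathbf 1\{i=m-1\},\qquad 0\le i<n.$$

**Theorem 3.1 (Sharp asymptotics).** *Assume Condition 1. For all small $\delta$, the supremum $\omega(\delta)$ is attained by exactly one distribution $G_\delta$. As $\delta\to0$,*
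$$\omega(\delta)\sim K\,\frac{h^m}{f},\qquad K=\min_{y\in\mathcal Y}\Big\{\int y+\|y^{(n)}\|_q\Big\}\in(0,\infty).$$

The exponent is the one familiar from Landau–Kolmogorov inequalities with a one-sided bound on the highest derivative (Hörmander, 1954; Gabushin, 1976). In the simplest case the constant is explicit.

**Proposition 3.2 (Explicit constants).** *Assume Condition 1 and let $n=p=2$. The largest displacement of the quantile, in either direction, is asymptotic to*
$$(90\sqrt3-135)^{1/5}f^{-3/5}\delta^{2/5}.$$
*The largest increase and the largest decrease of the expected shortfall are asymptotic, respectively, to*
$$\frac{60^{2/5}}{4\tau}f^{-1/5}\delta^{4/5}\qquad\text{and}\qquad\frac{(15/4)^{2/5}}{2\tau}f^{-1/5}\delta^{4/5}.$$

### 3.2 The worst-case distribution

**Theorem 3.3 (Shape).** *Assume Condition 1 and let $\delta$ be small. There is an open interval $I_\delta\ni\tau$ of length $O(h)$ such that $G_\delta^{-1}=Q$ outside its closure. On $I_\delta$, the function $G_\delta^{-1}$ is a step function whose jumps can accumulate only at the endpoints.*

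*(i) If $n=2$, it has one or two steps.*

*(ii) If $n\ge3$, it has infinitely many steps on each side of $\tau$. Let $\beta_1,\beta_2,\dots$ be the masses of the corresponding atoms on either side, listed outward. Then*
$$\beta_{j+1}/\beta_j\longrightarrow\rho_{n,p}\in(0,1),$$
*where $\rho_{n,p}$ does not depend on $F$, $\tau$, $\delta$, $m$, $\epsilon$ or the side.*

*(iii) If $n\ge3$, the number $\rho=\rho_{n,2}$ is algebraic and satisfies*
$$\sum_{j\ge1}\rho^j(1-\rho^j)^{2n-2}(1-2n\rho^j)=0.\tag{3.1}$$
*For $n=3$ this gives $\rho+\rho^{-1}=1+\sqrt6$, so $\rho\approx0.3195$.*

The last number is the ratio in Robbins's example. The content of the theorem is that the worst case always produces an infinite cascade of atoms, and always selects the same ratio, at every order and for every $p$.

### 3.3 A consequence for two-sample testing

Let $\widehat\Delta$ be the plug-in statistic computed from $N$ observations of $F$ and $M$ independent observations of $G_\delta$. Let $\widehat\Delta_0$ be the same statistic under the null hypothesis, and put $r_{N,M}=\sqrt{NM/(N+M)}$.

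**Corollary 3.4 (Undetected quantile differences).** *Assume Condition 1. If $r_{N,M}\to\infty$ and $r_{N,M}\delta\to0$, the samples can be coupled so that $r_{N,M}(\widehat\Delta-\widehat\Delta_0)\to0$ in probability.*

The scaled statistic therefore keeps its null limit, whenever that limit exists. Take $N=M$, $p=2$ and $m=1$. Two medians may then differ by any prescribed amount $o(N^{-1/5})$ when $n=2$, or $o(N^{-1/7})$ when $n=3$, without affecting the limit. By Theorem 3.1, any difference of larger order than these rates forces $\sqrt N\Delta_{n,2}(F,G)\to\infty$.

## 4 Conclusion

We determined the worst case over balls of genuine distributions in the metrics $\Delta_{n,p}$. The extremal law has at most two new atoms after one integration, and infinitely many after two or more. The cases $p=1$ and $p=\infty$ are not covered. We have closed forms for $K$ only when $n=p=2$, and for $n\ge4$ we have not located $\rho_{n,2}$ among the roots of (3.1).

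## Supplementary Material

### S1 Proofs for Section 2

**Proof of Theorem 2.1.** For $\zeta\in L^q(0,1)$, put
$$\Psi(u)=\int_u^1\frac{(v-u)^{n-1}}{(n-1)!}\zeta(v)\,dv.$$
These are exactly the functions in $W^{n,q}$ with zero jet at $1$. We have $\|\Psi^{(n)}\|_q=\|\zeta\|_q$, and Fubini's theorem gives $\langle\zeta,A^n\varphi\rangle=-\langle\Psi',\varphi\rangle$. Moreover, $\Psi\in\mathcal D$ if and only if
$$\mathcal R(G)\le\langle\zeta,A^nG^{-1}\rangle\quad\text{for all }G.\tag{S1}$$
Indeed, the conditions defining $\mathcal D$ are (S1) for $G^{-1}=\pm1$ and $G^{-1}=\mathbf 1_{(u,1)}$. Bounded quantile functions are positive mixtures of these, and the general case follows by truncation. Hölder's inequality now bounds the supremum by the minimum.

Suppose that the supremum $V$ is finite. In $L^p\times\mathbb R$, the convex cone $\{(A^nG^{-1},s):s\le\mathcal R(G)\}$ does not meet the open convex set $\{(x,s):\|x-A^nQ\|_p<\delta,\ s>V\}$. Hence some functional $cs-\langle\zeta,x\rangle$ is nonpositive on the first set and positive on the second.

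Clearly $c\ge0$. Both sets contain points with $x=A^nQ$, so $c\ne0$, and we may take $c=1$. Then (S1) holds, and $V\ge\langle\zeta,A^nQ\rangle+\delta\|\zeta\|_q$. ∎

**Proof of Corollary 2.2.** If $\Psi\in\mathcal D$, then $0\le\Gamma(u)\le(1-u)^{n-1}\int_u^1|\zeta|$. Hardy's inequality gives the stated condition.

Conversely, take a smooth probability density $k$ supported in $(1,2)$. For $t<1/2$ put $\Psi_0(1-t)=\int\Gamma(1-ts)k(s)\,ds$. Monotonicity of $\Gamma$ gives $\Psi_0\ge\Gamma$. Changing variables to $ts$ and differentiating the kernel gives
$$|\Psi_0^{(i)}(1-t)|\le Ct^{-i}\Gamma(1-2t).$$
The condition and monotonicity imply $\Gamma(1-t)=o(t^{n-1})$. Thus $\Psi_0$ has zero jet at $1$, and $\Psi_0^{(n)}\in L^q$ near $1$. If $\chi$ is a smooth cutoff equal to $1$ near $1$ and to $0$ on $[0,3/4]$, then $\chi\Psi_0+1-\chi\in\mathcal D$. ∎

### S2 The obstacle problem

Put $\sigma=(-1)^n$ and $\phi(x)=|x|^{p-1}\operatorname{sgn}x$. A *weight* is a continuous function $w$ with values in $[1/4,4]$. A *solution* on an open interval is a pair $(y,x)$, often denoted by $y$ alone, such that
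$$y\ge0,\qquad y^{(n)}=\sigma\phi(x),\qquad \mu:=x^{(n)}+w\ge0,\qquad \mu(\{y>0\})=0.\tag{S2}$$
Here $\mu$ is a measure, so $x\in C^{n-2}$ and $y\in C^n$. The dilation
$$D_r(y,x)(t)=\big(r^{-np}y(rt),\ r^{-n}x(rt)\big)$$
maps solutions to solutions with weight $w(r\,\cdot)$.

Define the energy $E(t)=\int_t^\infty(wy+|y^{(n)}|^q/q)$. Call a nonnegative function of finite energy *minimal* on $[a,\infty)$ if, for each $t\ge a$, it minimizes $E(t)$ among nonnegative functions with the same jet at $t$. Such minimizers are unique by strict convexity.

We use the standard interpolation inequality on an interval $J$ of length $r$:
$$\sup_J|y^{(i)}|\le C\big(r^{-i-1}\|y\|_{L^1(J)}+r^{n-i-1/q}\|y^{(n)}\|_{L^q(J)}\big),\qquad i<n.\tag{S3}$$
Part (i) of the next lemma follows the energy method for compact support; compare Bernis (1984).

**Lemma S2.1.** *(i) A minimal $y\not\equiv0$ has $T:=\sup\operatorname{supp}y<\infty$, and $T-t\le CE(t)^{1/(np+1)}$ with $C=C(n,p)$. Its zeros in $[a,T)$ are isolated.*

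*(ii) A solution that vanishes for large $t$ is minimal on every closed half-line in its domain.*

*Proof.* (i) Compare $y$ with its product with a smooth cutoff that falls from $1$ to $0$ on $[t,t+r]$. With $e=E(t)-E(t+r)$, inequality (S3) gives
$$E(t)\le C\big(e+r^{-(np+1)(q-1)}e^q\big).$$
Take $r=E(t)^{1/(np+1)}$. Then $E(t)\le2Ce$, so the energy decreases by a fixed factor. On iterating, the successive lengths $r$ decrease geometrically, which proves the bound.

At an accumulation point of zeros, the jet vanishes by Rolle's theorem. Minimality then makes $y$ vanish from that point on.

(ii) For a competitor $z$, convexity and integration by parts bound the excess energy below by $\int(z-y)\,d\mu=\int z\,d\mu\ge0$. ∎

**Proof of Theorem 3.1.** Let $w$ be continuous with values in $[1/2,2]$, and put
$$V(w)=\inf_{y\in\mathcal Y}\Big\{\int wy+\|y^{(n)}\|_q\Big\}.$$
For a cutoff $\chi$ supported in $[-1,1]$ and equal to $1$ near $0$, one of the functions $\chi(t)\{1\pm t^{m-1}\mathbf 1_{t>0}/(m-1)!\}$ lies in $\mathcal Y$. Hence $V(w)\le C$. By (S3), weak compactness and lower semicontinuity, a minimizer $y_1$ exists. Apply (S3) with $i=m-1$ on $[-r,0]$ and $[0,r]$, for a large fixed $r$. The unit jump then gives $\|y_1^{(n)}\|_q\ge c>0$.

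Put
$$\lambda=1/\|y_1^{(n)}\|_q,\qquad y=\lambda y_1,\qquad x=\sigma\phi^{-1}(y^{(n)}),\qquad y(0)=\min y(0\pm).$$
Then $\|x\|_p=1$. Smooth variations show that (S2) holds on $\mathbb R$, with $y^{(n)}$ understood on each half-line.

At $y$, the functional being minimized has the same first variation as the energy. By convexity, $y$ is minimal on $[0,\infty)$, and so is its reflection for the reflected weight. By Lemma S2.1, $y$ and $x$ are supported in $[-R,R]$, where $R$ does not depend on $w$.

Suppose that $\|\xi\|_p\le1$ and that $\nu=\xi^{(n)}+w\ge0$ near $[-R,R]$. Integration by parts gives
$$\epsilon\lambda\,\xi^{(n-m)}(0)=\int\phi(x)\xi+\int wy-\int y\,d\nu\le1+\int wy=\lambda V(w).\tag{S4}$$
For $m=1$, our choice of $y(0)$ produces the right limit when $\epsilon=1$ and the left limit when $\epsilon=-1$. Equality holds for $\xi=x$. By the equality case of Hölder's inequality, it holds for no other $\xi$.

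For small $\delta$, take $w(t)=fQ'(\tau+ht)$ on $[-R-1,R+1]$, extended by constants. Given $G\in\mathcal B_\delta$, put
$$\xi(t)=fh^{-n}A^n(G^{-1}-Q)(\tau+ht).$$
Since $h^{n+1/p}=f\delta$, this function satisfies the hypotheses of (S4). Also $\xi^{(n-m)}(0)=fh^{-m}(G^{[-m]}-F^{[-m]})(\tau)$.

The choice $\xi=x$ corresponds to
$$G_\delta^{-1}(u)=Q(u)+\frac hf\,x^{(n-1)}\Big(\frac{u-\tau}h\Big),\tag{S5}$$
which is nondecreasing because $\mu\ge0$. Therefore $\omega(\delta)=V(w)h^m/f$, and $G_\delta$ is the only maximizer. Finally $w\to1$ uniformly, so $V(w)\to V(1)=K$. ∎

**Proof of Proposition 3.2.** Take $w=1$. The argument for (S4) applies, after a dilation, to any compactly supported pair satisfying (S2) whose jump is a positive multiple of the prescribed one. For such a pair, $K=\epsilon x^{(2-m)}(0)/\|x\|_2^{2m/5}$.

On each side of $0$, let $s$ be the distance to the end of the support, and set
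$$x=cs-s^2/2,\qquad y=cs^3/6-s^4/24.$$
With $a=\sqrt3-1$, direct substitution verifies (S2) and the jump conditions for the following choices.

| $(m,\epsilon)$ | support | $c$ (left, right) | $\epsilon x^{(2-m)}(0)$ | $\int x^2$ |
|---|---|---|---|---|
| $(1,1)$ | $[-a,1]$ | $a/4,\ a/2$ | $(3-\sqrt3)/2$ | $(3\sqrt3-5)/40$ |
| $(2,-1)$ | $[-1,1]$ | $1/4,\ 1/4$ | $1/4$ | $1/60$ |
| $(2,1)$ | $[-1,1]$ | $1,\ 1$ | $1/2$ | $4/15$ |

These give the three constants. The case $(1,-1)$ follows from the first row by reflection. ∎

**Proof of Corollary 3.4.** Use the same first sample in both statistics. Generate the second samples as $G_\delta^{-1}(U_j)$ and $Q(U_j)$, where the $U_j$ are uniform with empirical distribution function $H$. The function $\varphi=G_\delta^{-1}-Q$ has total variation $O(h)$, and
$$A^2(\varphi\circ H^{-1}-\varphi)(u)=\int\{(u-H(v))_+-(u-v)_+\}\,d\varphi(v).$$
This is $O_{\mathsf P}(hM^{-1/2})$ uniformly in $u$, and further integration preserves the bound. Hence $|\widehat\Delta-\widehat\Delta_0|\le\delta+O_{\mathsf P}(hM^{-1/2})$. ∎

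### S3 Counting sign changes

A solution on a right half-line is *terminating* if it vanishes for large $t$ but not identically. Its zeros to the left of $T$ are its *knots*, and the components of $\{y>0\}$ are its *gaps*. Its *chain* is
$$(g_0,\dots,g_{2n-1})=(y,\dots,y^{(n-1)},\sigma x,\dots,\sigma x^{(n-1)}).$$
For two solutions with the same weight and $\theta\in[0,1]$, the *$\theta$-chain* is formed in the same way from $(y-\theta^{p-1}\tilde y,\ x-\theta\tilde x)$. In both cases, $g_i'$ has the sign of $g_{i+1}$ almost everywhere. Also
$$\sigma\,dg_{2n-1}=\mu-\theta\tilde\mu-(1-\theta)w\,dt,$$
where $\theta=0$ for a single solution.

A point is *regular* if it lies in a gap of each solution involved and no $g_i$ vanishes there. At such a point, let $S(t)$ be the number of sign changes in
$$(g_0,\dots,g_{2n-1},-\sigma g_0).$$
Then $S\equiv n+1\pmod 2$.

On an interval where $g_{2n-1}$ is strictly monotone or a nonzero constant, Rolle's theorem shows that each $g_i$ has finitely many zeros. For a single solution, all but finitely many points of each gap are therefore regular.

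Write $Z(g)$ for the number of strict sign changes of $g$ on $[a,b]$. For a measure $\nu$, let $Z(\nu)$ be the largest number of sign changes among the masses of successive disjoint intervals. Let $[a]$ denote the unit mass at $a$.

**Lemma S3.1.** *For regular points $a<b$,*
$$Z(g_0)\le Z(\nu)+S(a)-S(b),$$
*where*
$$\nu=-\operatorname{sgn}g_0(a)\,[a]+\sigma\,dg_{2n-1}-\operatorname{sgn}g_0(b)\,[b].$$
*If one $g_i$ with $i<2n-1$ has a single jump in $(a,b)$, the inequality holds with $2$ added on the right.*

*Proof.* Let $g$ have bounded variation, and be continuous and nonzero at $a$ and $b$. For any signs $e_a,e_b$,
$$Z(g)\le Z(e_a[a]+dg+e_b[b])+\mathbf 1\{g(a)e_a<0\}-\mathbf 1\{g(b)e_b<0\}.\tag{S6}$$
Indeed, $k$ sign changes give $k$ alternating increments. The first has the sign of $-g(a)$ and the last has the sign of $g(b)$. The end masses add one alternation if $g(a)e_a>0$, and another if $g(b)e_b<0$.

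Apply (S6) to each $g_i$, with the signs of the next entry of the sequence, and add. A jump contributes one atom to $dg_i$, and hence at most two alternations. ∎

**Lemma S3.2.** *Consider a $\theta$-chain and regular points $a<b$ at which $g_0>0$. Suppose that $g_0$ is positive somewhere between any two consecutive knots of $y$. Then $S(b)\le S(a)$. In particular, $S$ is nonincreasing for a single solution.*

*Proof.* Let $y$ have $k$ knots in $(a,b)$. At these knots $g_0\le0$, so $Z(g_0-\eta)\ge2k$ for small $\eta>0$. Away from them $\nu\le0$, so $Z(\nu)\le2k$. Apply Lemma S3.1 with $g_0-\eta$ in place of $g_0$. ∎

**Lemma S3.3.** *A terminating solution has $S\ge n+1$ at every regular point.*

*Proof.* Let $t_1$ be regular, and take $t_0<t_1$ in the same gap. For $b\in(t_1,T)$, let $y_b$ minimize $E(t_0)$ among nonnegative $W^{n,q}$ functions that have the jet of $y$ at $t_0$ and vanish on $[b,\infty)$. It is a solution on $(t_0,b)$.

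Let $\chi$ be a cutoff equal to $1$ near $t_0$ and to $0$ beyond $t_1$. The competitors $\chi y+(1-\chi)y(\cdot+T-b)$ converge to $y$ in $W^{n,q}$ as $b\uparrow T$. Uniqueness and uniform convexity therefore give $y_b\to y$ in $W^{n,q}$.

We claim that $y_b$ has finitely many zeros in $[t_0,b)$. Suppose otherwise.

- If zeros accumulate before $b$, then $y_b$ vanishes from that point on, by its minimality.
- If they accumulate at $b$, Rolle's theorem shows that $x_b,\dots,x_b^{(n-2)}$ have zeros arbitrarily near $b$. It also shows that $x_b^{(n-1)}$ takes nonpositive and nonnegative values arbitrarily near $b$. Since $x_b^{(n-1)}+\int w$ is monotone, all these functions tend to $0$ at $b$.

In both cases the extension by zero is a solution on $(t_0,\infty)$. The argument of Lemma S2.1(ii) gives $y_b=y$, which contradicts $b<T$.

The jet of $y_b$ vanishes at $b$. Just to the left of $b$, its entries $g_0,\dots,g_n$ therefore alternate in sign. Its count is thus at least $n$, and by parity at least $n+1$. Lemma S3.2 carries this bound to its regular points further left.

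Near $t_1$, the difference $x_b-x$ is a polynomial of degree less than $n$ that tends to $0$. Hence the chains converge at $t_1$, and $S(t_1)\ge n+1$. ∎

Call a terminating solution *principal* if $S=n+1$ at all its regular points. The next result is the global step.

**Proposition S3.4.** *The minimizer $y$ from the proof of Theorem 3.1 is principal on $(0,\infty)$, and so is its reflection.*

*Proof.* The reflection $(y(-t),\sigma x(-t))$ satisfies (S2) for the reflected weight. It multiplies $g_i$ by $(-1)^i$, and so replaces $S$ by $2n-S$.

Suppose that $y$ vanishes on $(-\infty,0)$. Then $g_i(0+)=0$ unless $i=m-1$ or $i=2n-1$. Just to the right of $0$, each of these vanishing entries has the sign of the next one. This gives $S\le2$, contrary to Lemma S3.3. By symmetry, $y$ is nontrivial on both half-lines.

Take regular points $a<0<b$ such that $y$ has no zero in $[a,b]\setminus\{0\}$. If $\mu(\{0\})=0$, then $Z(\nu)=0$. Otherwise $y(0)=0$, and $Z(\nu)\le2\le Z(y-\eta)$ for small $\eta>0$. In both cases, the jump version of Lemma S3.1 gives $S(b)\le S(a)+2$.

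Lemma S3.3 gives $S(b)\ge n+1$ and, by reflection, $S(a)\le n-1$. Both are therefore equalities. Lemmas S3.2 and S3.3 complete the proof. ∎

**Lemma S3.5.** *Let $n\ge3$. A principal solution has infinitely many knots accumulating at $T$. At each knot $t_j$,*
$$y''(t_j)>0,\qquad x^{(n-1)}(t_j-)<0<x^{(n-1)}(t_j+).$$
*Consequently $\mu(\{t_j\})>0$, and $|x^{(n-1)}|\le4(T-t_j)$ on $(t_j,T)$.*

*Proof.* The entries $g_0,\dots,g_{2n-2}$ vanish at $T$. If there were no knots near $T$, then just to the left of $T$ we would have $S\ge2n-1>n+1$.

Take a short interval $[a,b]$ around $t_j$, with regular endpoints, such that $x^{(n-1)}$ has constant sign on each side of $t_j$. On it $S(a)=S(b)$ and $Z(\nu)\le2$.

If $y''(t_j)=0$, then $y-\eta(t-t_j)^2+\eta'$ has four sign changes for suitable small $\eta,\eta'>0$. Since $n\ge3$, this perturbation still yields a chain, which contradicts Lemma S3.1.

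For $y-\eta$, Lemma S3.1 is an equality, and hence so is each use of (S6). The last use reads
$$Z(x^{(n-1)})=2+\mathbf 1\{x^{(n-1)}(a)>0\}-\mathbf 1\{x^{(n-1)}(b)>0\}.$$
The left side is at most $1$, so $x^{(n-1)}(a)<0<x^{(n-1)}(b)$. As $x^{(n-1)}$ decreases on each gap, the stated inequalities follow.

Finally, $x^{(n-1)}$ vanishes somewhere between any two consecutive knots, and its slope on a gap is $-w$. This gives the last bound. ∎

### S4 The limiting ratio

In this section $n\ge3$. For a principal solution with knots $\dots<t_j<t_{j+1}<\dots$, put $s_j=T-t_j$ and $L_j=\log(s_j/s_{j+1})$.

**Lemma S4.1.** *Consider principal solutions with $T=0$, whose domains exhaust $(a,\infty)$ for some $-\infty\le a<0$. Suppose that their weights tend locally uniformly to $1$, and that the functions $x^{(n-1)}$ are locally uniformly bounded. Then a subsequence converges to a principal solution with $w=1$ and $T=0$. The chains converge on the gaps of the limit, and the knots converge one-to-one on compact subsets of $(a,0)$.*

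*Proof.* By the Arzelà–Ascoli theorem, a subsequence of the $x$ converges locally in $C^{n-2}$, and the corresponding $y$ converge locally in $C^n$. The measures $\mu$ converge vaguely, so the limit is a solution. Lemma S2.1 gives $E(t)\ge c|t|^{np+1}$ for $t<0$, uniformly along the sequence. Hence the limit has $T=0$.

On compact subsets of its gaps, the approximating measures eventually vanish. The whole chains thus converge there, and the limit is principal.

By Lemma S3.5, each of its knots carries positive mass, so it is a limit of knots. Since $y''>0$ there, only one knot of each approximating solution can lie nearby. ∎

Let $\mathcal K$ be the set of principal solutions on $\mathbb R$ with $w=1$, $T=0$ and $|x^{(n-1)}(t)|\le C|t|$ for some $C$. By Lemma S4.1, the dilates of any element form a relatively compact subset of $\mathcal K$. Limits of these dilates have knots, so the knots of each element are unbounded below. We say that the knots are *geometric with ratio $\rho$* if $s_{j+1}=\rho s_j$ for all $j$.

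**Lemma S4.2.** *Let $y$ and $\tilde y$ be translates of elements of $\mathcal K$, and consider their $1$-chain.*

*(i) Regular points exist arbitrarily near each knot of one solution that lies in a gap of the other.*

*(ii) The count $S$ is nonincreasing and at least $n+1$.*

*(iii) Suppose that the solutions share a knot, and that the adjacent gap lengths satisfy $\ell_-<\tilde\ell_-$ on the left and $\ell_+>\tilde\ell_+$ on the right. Then $S(a)\ge S(b)+2$ for some regular points $a<b$.*

*Proof.* (i) The entry $g_{2n-1}$ is piecewise constant and jumps at such a knot. It is therefore a nonzero constant on one side.

(ii) Small translations and dilations of $\tilde y$ do not change $S$ at finitely many given regular points. We may thus assume that no knot is shared and that $T\neq\tilde T$. We may also assume that the smaller of $T$ and $\tilde T$ is regular for the other solution.

The measure $\nu$ is now atomic, and each atom has the sign of $-g_0$ at its location. Hence $Z(\nu)\le Z(g_0)$, and Lemma S3.1 gives monotonicity. As $t\uparrow\min(T,\tilde T)$, one of the two chains tends to zero, so eventually $S(t)=n+1$.

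(iii) Let $t_0$ be the shared knot. By (i), choose a regular point $a$ very near $t_0-\ell_-$ and a regular point $b$ very near $t_0+\tilde\ell_+$. Then $g_0(a)<0<g_0(b)$.

A dilation of $\tilde y$ about $t_0$ multiplies $\tilde y''(t_0)>0$ by $r^{2-np}$. We may therefore assume that $g_0''(t_0)\ne0$, so that $g_0$ has one strict sign on a punctured neighborhood of $t_0$.

Now translate $\tilde y$ slightly, moving this knot to $t_0'>t_0$. Then $g_0(t_0)<0<g_0(t_0')$. Together with the signs at $a$, at $b$ and near $t_0$, this gives $Z(g_0)\ge3$. The atoms of $\nu$ are positive up to $t_0$ and negative from $t_0'$ on, so $Z(\nu)=1$. Apply Lemma S3.1. ∎

**Lemma S4.3.** *Let $y,\tilde y\in\mathcal K$ have geometric knots with ratios $\rho\le\tilde\rho$, and suppose that they share no knot. Then their $1$-chain has a regular point with $S\le n+1$.*

*Proof.* Let $\mathcal F$ be the closure of $\{(D_ry,D_r\tilde y):r>0\}$. This set is compact and invariant under dilation. For every pair in it, each gap of the first solution contains a knot of the second. This is automatic if $\rho<\tilde\rho$. If $\rho=\tilde\rho$, it holds because limits preserve the offset between the two knot sequences.

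Call a regular point of a $\theta$-chain *positive* if $g_0>0$ there. Positive points exist near the knots just mentioned, for every $\theta\in[0,1]$. By Lemma S3.2, $S$ is nonincreasing along them.

Let $\Theta$ be the set of $\theta\in[0,1]$ such that $S\le n+1$ at all positive points of all pairs in $\mathcal F$. It contains $0$, since the first solution is principal. It is closed, because a positive point and its count persist under small changes of $\theta$.

Its complement is closed as well. Suppose that $\theta_k\notin\Theta$ and $\theta_k\to\theta$. After a dilation, some pair has $S\ge n+3$ for $\theta_k$ at all positive points to the left of $-1/k$. Pass to a limit pair and take one of its positive points for $\theta$. The count there is at least $n+3$, so $\theta\notin\Theta$.

By connectedness, $\Theta=[0,1]$. Taking $\theta=1$ proves the lemma. ∎

**Proposition S4.4.** *All elements of $\mathcal K$ have geometric knots, with one common ratio.*

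*Proof.* Fix $y\in\mathcal K$, and let $\Omega$ be the set of limits of $D_ry$ as $r\to\infty$. It is nonempty, closed and invariant under dilation.

*Step 1: some element of $\Omega$ has geometric knots.* Let $z\in\Omega$. Suppose that its sequence $(L_j)$ satisfies $L_{i-1}<L_{j-1}$ and $L_i>L_j$ for some $i,j$. With $\kappa=s_j/s_i$, Lemma S4.2(iii) applies to $(z,D_\kappa z)$ and gives a drop of $S$ between regular points $a<b$.

Take $r_k\to\infty$ with $D_{r_k}y\to z$. The count for $(y,D_\kappa y)$ then drops on $[r_ka,r_kb]$ for all large $k$. This is impossible for a bounded monotone integer-valued function.

Any non-monotone sequence contains such indices $i,j$: take a rise and a fall separated only by equal terms. Hence $(L_j)$ is monotone and has a limit as $j\to-\infty$. By Lemma S4.1, any limit $P$ of $D_rz$ as $r\to\infty$ has geometric knots. Moreover $P\in\Omega$. Denote its ratio by $\rho_P$.

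*Step 2: comparison.* Let $\tilde P\in\mathcal K$ have geometric knots with ratio $\rho\le\rho_P$. We claim that any two consecutive gaps of $y$ have length ratio $\rho$.

If not, we can translate and dilate $\tilde P$ to a solution $\hat P$ such that Lemma S4.2(iii) applies to $y$ and $\hat P$, in one order or the other. By part (ii) of that lemma, their count is at least $n+3$ at some regular point $a$. The same holds for $y$ and $D_\kappa\hat P$ whenever $\kappa$ is near $1$. By monotonicity, it then holds at all regular points to the left of $a$.

Choose $r_k\to\infty$ such that $D_{r_k}y\to P$ and $D_{r_k}\hat P\to P'$. The translation disappears in the limit, so $P'\in\mathcal K$, and its knots are geometric with ratio $\rho$. Choose $\kappa$ near $1$ such that $D_\kappa P'$ and $P$ share no knot. In the limit, this pair has $S\ge n+3$ at every regular point. This contradicts Lemma S4.3 and proves the claim.

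*Step 3: conclusion.* Taking $\tilde P=P$ shows that $y$ has geometric knots. Given two elements of $\mathcal K$, apply Step 2 with $y$ the one of larger ratio and $\tilde P$ the other. Their ratios are therefore equal. ∎

### S5 Proof of Theorem 3.3

Let $(y,x)$ be the minimizer in (S5). By Proposition S3.4, its support is an interval with $0$ in its interior. Let $I_\delta$ be the image of that interior under $t\mapsto\tau+ht$. Outside the closure of $I_\delta$ we have $G_\delta^{-1}=Q$.

On each gap $\mu=0$, so $G_\delta^{-1}$ is constant on its image. By Lemma S2.1, the knots can accumulate only at the ends of the support. By reflection, it suffices to treat the side $t>0$.

(i) If $n=2$, the jet $(y,y')$ would vanish at any knot. Minimality excludes this, so there is just one gap on each side of $0$.

(ii) By Lemma S3.5 there are infinitely many knots, and each carries positive mass. The gaps between them therefore correspond to distinct atoms, of masses $h(s_j-s_{j+1})$.

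Translate so that $T=0$. Multiply $x$ and $y$ by suitable constants so that $w(0)=1$. Suppose that $L_j\to\infty$ along a subsequence. By Lemmas S3.5 and S4.1, the functions $D_{s_j}y$ would then have a principal limit on $(-1,\infty)$ without knots. This contradicts Lemma S3.5.

Thus $(L_j)$ is bounded, and Lemma S3.5 gives $|x^{(n-1)}(t)|\le C|t|$ near $0$. Consequently, every subsequence of $D_{s_j}y$ has a further subsequence converging to an element of $\mathcal K$.

Let $\rho_{n,p}$ be the ratio in Proposition S4.4, which depends only on $n$ and $p$. One-to-one convergence of knots gives $s_{j+1}/s_j\to\rho_{n,p}$. The ratio of consecutive masses has the same limit.

(iii) Let $p=2$, and take an element $z\in\mathcal K$ with knots $-\rho^j$. Solutions with these knots form a convex set. A subsequential limit of the Cesàro averages of $D_{\rho^k}z$ is therefore a solution invariant under $D_\rho$. Its measure $\mu$ has masses $c\rho^j$ at the points $-\rho^j$. With $s=-t>0$, this solution is
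$$\sigma y=c\sum_{j\in\mathbb Z}\rho^j\frac{(s-\rho^j)_+^{2n-1}}{(2n-1)!}-\frac{s^{2n}}{(2n)!}.$$
Its double zero at $s=1$ gives
$$2nc\sum_{j\ge1}\rho^j(1-\rho^j)^{2n-1}=1=(2n-1)c\sum_{j\ge1}\rho^j(1-\rho^j)^{2n-2}.$$
Subtracting yields (3.1).

After summing geometric series, the left side of (3.1) is a rational function of $\rho$ with rational coefficients. It is asymptotic to $\rho$ at $0$, so it is not identically zero. Hence $\rho$ is algebraic.

For $n=3$ and $v=\rho+\rho^{-1}>2$, this rational function equals
$$\frac{1+\rho}{1-\rho}\cdot\frac{(v-2)^3(v^2-2v-5)}{v(v+2)(v^2-1)(v^2+v-1)}.$$
Therefore $v=1+\sqrt6$. ∎

## References

Bernard, C., Pesenti, S. M. and Vanduffel, S. (2024). Robust distortion risk measures. *Mathematical Finance* 34.

Bernis, F. (1984). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Communications in Partial Differential Equations* 9.

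de Boor, C. and Schoenberg, I. J. (1976). Cardinal interpolation and spline functions VIII. The Budan–Fourier theorem for splines and applications. *Lecture Notes in Mathematics* 501.

Gabushin, V. N. (1976). Inequalities between derivatives in $L_p$-metrics for $0<p\le\infty$. *Mathematics of the USSR-Izvestiya* 10.

Gao, J., Li, J. Y.-M., Wang, Z. and Zhang, Y. (2026). Distributions or quantiles? A convex variational theory of worst-case risk. arXiv:2610.29652.

Hörmander, L. (1954). A new proof and a generalization of an inequality of Bohr. *Mathematica Scandinavica* 2.

Liu, F., Mao, T., Wang, R. and Wei, L. (2022). Inf-convolution, optimal allocations, and model uncertainty for tail risk measures. *Mathematics of Operations Research* 47.

Liu, P., Vanduffel, S. and Bernard, C. (2026). Robust distortion riskmetrics over Bregman–Wasserstein balls and their intersections. arXiv:2611.04021.

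Liu, Y., Wang, Q. and Wang, Y. (2026). Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622.

Mallet-Paret, J. and Smith, H. L. (1990). The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *Journal of Dynamics and Differential Equations* 2.

Robbins, H. (1980). Junction phenomena for optimal control with state-variable inequality constraints of third order. *Journal of Optimization Theory and Applications* 31.

Wang, Y., Hu, C., Li, Z., Lin, Y., Lin, S. and He, S. (2024). Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints. arXiv:2403.17675.

Zelikin, M. I. and Borisov, V. F. (1994). *Theory of Chattering Control.* Birkhäuser.

Zou, Z., Guan, M., Yuan, P. and Feng, S. (2026). Testing equality of distributions via repeatedly integrated quantile metrics under weak moment conditions. arXiv:2609.04935.
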